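\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\nsq}{\not\sqsubseteq}
\newcommand{\size}[1]{\Vert #1\Vert}

\begin{document}

\title{\bf Sparse Witnesses of Consistency over Monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relations annotated with elements of a positive commutative monoid $\K$ are globally consistent if they are the marginals of a single annotated relation, called a witness. Atserias and Kolaitis showed that pairwise consistency guarantees a witness on all acyclic schemas exactly when $\K$ has the transportation property. For some of these monoids, they also showed that two consistent relations always have a witness of linear size. We determine which monoids with the transportation property have such sparse witnesses, and with what constant. The answer depends on one invariant $d\in\{1,2,\ldots,\infty\}$, the \emph{breadth} of $\K$. Assume that $\K$ has the transportation property, and consider $m$ globally consistent $\K$-relations with $N$ tuples in total. If $d$ is finite and the schema is acyclic, then there is a witness with at most $dN$ tuples, and the constant $d$ is optimal for $\K$ already when $m=2$. If $d$ is finite and the schema is arbitrary, then $4dN\log_2(2m)$ tuples suffice, which is optimal for $\K=\N^d$ up to an absolute constant. If $d$ is infinite, then the annotations can force every witness to contain the entire join of the supports. Thus, under the transportation property, the worst-case size of a smallest witness for two relations is either linear or the full product of their sizes, and in the first case the optimal constant is an integer.
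\end{abstract}

\section{Introduction}

The problem of recovering a joint object from its marginals arises in probability theory~\cite{Vor62}, in linear programming, and in relational databases~\cite{BFMY83}. Once a joint object is known to exist, one may ask how small it can be. The classical example is the transportation problem with $p$ sources and $q$ destinations: there are $pq$ routes, but every balanced instance has a solution that uses fewer than $p+q$ of them. In database terms, two consistent bags have a witness of consistency whose support is no larger than their two supports together. The same additive bound holds for any number of bags over an acyclic schema~\cite{AK21}. On arbitrary schemas, small witnesses for bags come from the integer Carath\'eodory theorem of Eisenbrand and Shmonin~\cite{ES06}. Its refinement by Berndt et al.~\cite{BBJMS23} gives $O(N\log m)$ tuples for $m\geq 2$ bags with $N$ tuples in total.

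Atserias and Kolaitis~\cite{AK24} extended the theory of consistency to $\K$-relations, where $\K$ is a positive commutative monoid. They proved that pairwise consistency implies global consistency on all acyclic schemas if and only if $\K$ has the \emph{transportation property}, and they gave several constructions of witnesses. These constructions differ sharply in size. The standard join and the Vorob'ev join can be quadratic. The northwest corner method is linear, but it is stated for monoids that are weakly cancellative and totally pre-ordered. Atserias and Kolaitis call a witness for two relations \emph{$c$-sparse} if its size is at most $c$ times the sum of their sizes, and they show that passing to a $d$-th power of the monoid multiplies $c$ by at most $d$ \cite[Sections~5.3 and~5.4]{AK24}. Later work has studied how functions that produce witnesses behave inside join expressions~\cite{AK26}.

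These results give sufficient conditions for sparsity. To our knowledge, it has not been asked which sizes can actually occur. Is there a monoid with the transportation property over which two relations of size $n$ need witnesses of size $n\log n$, or $n^{3/2}$, but no more? When the size is linear, which constants are possible? And does the constant deteriorate on larger acyclic schemas, as it does when relations are combined two at a time?

We answer all three questions in terms of the \emph{breadth} of $\K$. The breadth is at most $d$ if there is a number $k$ such that, among any $d+1$ elements, one is a summand of $k$ times the sum of the others. We first show, for every positive commutative monoid, that the breadth is a lower bound on the sparsity constant, and that infinite breadth forces witnesses as large as the join of the supports. We also show that finite breadth alone does not yield sparse witnesses.

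Our main result is that, for monoids with the transportation property, breadth is the only obstruction. If such a monoid has finite breadth $d$, then every pairwise consistent collection with $N$ tuples over an acyclic schema has a witness with at most $dN$ tuples, however many relations it contains. Consequently, for two relations over a monoid with the transportation property, there is no growth rate between linear and quadratic, and the optimal constant in the linear case is the integer $d$. Under the same hypotheses, $m$ globally consistent relations over an arbitrary schema have a witness with at most $4dN\log_2(2m)$ tuples. For bags, this last bound is known with a better constant~\cite{BBJMS23}. We show that its order of magnitude is attained by $\N^d$-relations.

The upper bounds assume no cancellation law, no total order, and no product structure. Their proof recovers a substitute for all three. In an ultrapower of $\K$, we split a given witness into $d$ parts, each of which behaves like a bag with multiplicities on several widely separated scales, perturbed by small errors. Each part is then compressed by an argument about integer vectors.

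The algebraic tools have the following origins. Monoids with the transportation property are known in algebra as conical refinement monoids, and Lemma~\ref{lem:basic} collects standard facts about them; see Wehrung~\cite{Weh92}. Breadth one is the $s$-comparability condition, for some $s$, studied for regular rings and exchange rings~\cite{AOT96,Par96}. Lemma~\ref{lem:greedy} is a variant of general comparability~\cite{Goo79}, and the notion of a value comes from lattice-ordered groups~\cite{CHH63}.

\section{Preliminaries}

\paragraph{Positive Commutative Monoids}
A commutative monoid $\K=(K,+,0)$ is \emph{positive} if $x+y=0$ implies $x=y=0$. We always assume $K\neq\{0\}$. We write $\N$ for the additive monoid of non-negative integers and $[n]$ for $\{1,\ldots,n\}$. We use three relations on $K$:
\begin{itemize}\itemsep=0pt
\item $x\sq y$ if $x+z=y$ for some $z$, in which case $x$ is \emph{below} $y$;
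\item $x\propto y$ if $x\sq ny$ for some $n\geq 1$;
\item $x\ll y$ if $nx\sq y$ for all $n\geq 1$.
\end{itemize}
The first two are pre-orders, and $x'\propto x\ll y\sq y'$ implies $x'\ll y'$.

\paragraph{$\K$-relations and Witnesses}
A \emph{$\K$-relation} $R(X)$ over a finite set $X$ of attributes is a map from $X$-tuples to $K$ whose \emph{support} $\{t:R(t)\neq0\}$ is finite. The \emph{size} $\size{R}$ is the cardinality of the support. A \emph{bag} is an $\N$-relation. For $Y\subseteq X$, the \emph{marginal} $R[Y]$ sends a $Y$-tuple $r$ to the sum of all $R(t)$ with $t[Y]=r$.

A \emph{schema} is a sequence $X_1,\ldots,X_m$ of sets of attributes. A \emph{witness} for a collection $R_1(X_1),\ldots,R_m(X_m)$ is a $\K$-relation $W$ over $X_1\cup\cdots\cup X_m$ with $W[X_i]=R_i$ for all $i$. The collection is \emph{globally consistent} if it has a witness, and \emph{pairwise consistent} if any two of its members have one. By positivity, the support of a witness is contained in the \emph{join of the supports}, the finite set of tuples $t$ such that $R_i(t[X_i])\neq0$ for all $i$.

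A schema is \emph{acyclic} if it has the running intersection property~\cite{BFMY83}: it can be ordered so that, for each $i\geq2$, the set $X_i\cap(X_1\cup\cdots\cup X_{i-1})$ is contained in some $X_j$ with $j<i$.

\paragraph{The Transportation Property}
A \emph{balanced $p\times q$ instance} over $\K$ consists of \emph{rows} $b_1,\ldots,b_p\in K$ and \emph{columns} $c_1,\ldots,c_q\in K$ with the same sum. A \emph{solution} is a matrix over $K$ with these row sums and column sums. The monoid has the \emph{transportation property} if every balanced instance has a solution. In that case, $R(X)$ and $S(Y)$ are consistent whenever $R[X\cap Y]=S[X\cap Y]$: one solves an instance for each tuple of the common marginal. Moreover, every pairwise consistent collection over an acyclic schema is then globally consistent \cite[Theorem~3]{AK24}.

\begin{lemma}\label{lem:basic}
Let $\K$ have the transportation property. The following statements hold:
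\begin{enumerate}\itemsep=0pt
\item[(a)] If $x\sq y_1+\cdots+y_r$, then $x=x_1+\cdots+x_r$ with $x_i\sq y_i$.
\item[(b)] If $x=x_{j1}+x_{j2}$ for each $j\in[q]$, then $x=\sum_{I\subseteq[q]}x_I$ with $x_{j1}=\sum_{I\ni j}x_I$ and $x_{j2}=\sum_{I\not\ni j}x_I$ for each $j$.
\item[(c)] If $qx\sq y+z$, then $x=x_0+\cdots+x_q$ with $\sum_i ix_i\sq y$ and $\sum_i(q-i)x_i\sq z$.
\item[(d)] If $x+c\sq y+c$, then for every $n\geq1$ there is an $e$ with $ne\sq c$ and $x\sq y+e$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $x+z=\sum_i y_i$ and solve this instance. Part (b) follows by induction on $q$, taking the elements $x_I$ as rows and the next decomposition as columns. For (c), write $qx=y'+z'$ with $y'\sq y$ and $z'\sq z$, and solve the instance with $q$ rows equal to $x$ and columns $y',z'$. Apply (b) to the $q$ rows of the solution, and let $x_i$ be the sum of the $x_I$ with $|I|=i$.

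For (d), start with $(x_0,y_0,c_0)=(x,y,c)$. Given $x_i+c_i\sq y_i+c_i$, the transportation property yields $x_i=p_i+x_{i+1}$ and $c_i=y_{i+1}+c_{i+1}$ with
\[
p_i+y_{i+1}\sq y_i\qquad\text{and}\qquad x_{i+1}+c_{i+1}\sq c_i=y_{i+1}+c_{i+1},
\]
so the step can be repeated. By telescoping, $p_0+\cdots+p_{n-1}\sq y$ and $nx_n\sq x_1+\cdots+x_n\sq c$. Since $x=p_0+\cdots+p_{n-1}+x_n$, we can take $e=x_n$.
\end{proof}

\section{Breadth and the Size of Witnesses}

\begin{definition}
Let $\K$ be a positive commutative monoid. A sequence $x_1,\ldots,x_r$ of elements is \emph{$k$-independent} if $x_i\nsq k\sum_{j\neq i}x_j$ for every $i\in[r]$. The \emph{breadth} of $\K$ is the supremum of the numbers $r$ such that, for every $k\geq1$, there is a $k$-independent sequence of length $r$.
\end{definition}

Subsequences of $k$-independent sequences are $k$-independent, and the breadth is at least one. When $+$ is the join of a lattice, the number $k$ plays no role and we recover the usual breadth of the lattice.

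\begin{example}
If $\sq$ is total, then the breadth is one. This covers the Boolean monoid, $\N$, the non-negative reals, and the tropical monoids. The monoid $\N^d$ has breadth $d$. Indeed, the unit vectors are $k$-independent for all $k$; and given $d+1$ vectors, we can select one that is largest in each coordinate, after which an unselected vector is below the sum of the others. The additive monoid of the provenance semiring $\N[X]$, with $X\neq\emptyset$, has infinite breadth, since distinct monomials are $k$-independent for all $k$.
\end{example}

\begin{example}
The monoid $\{0\}\cup(0,\infty)^d$ is the additive monoid of a semifield, so it has the transportation property via the Vorob'ev join \cite[Section~5.2]{AK24}. Among any $d+1$ elements, one is below twice the sum of the others, while vectors close enough to the unit vectors are $k$-independent. Hence the breadth is $d$. Here $x\propto y$ holds for all non-zero $x$ and $y$, so it matters that the sequence in the definition may depend on $k$.
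\end{example}

We can now state the main result. Its proof occupies Sections~\ref{sec:algebra} and~\ref{sec:upper}.

\begin{theorem}\label{thm:main}
Let $\K$ be a positive commutative monoid with the transportation property and finite breadth $d$. Let $R_1,\ldots,R_m$ be a globally consistent collection of $\K$-relations, and let $N=\size{R_1}+\cdots+\size{R_m}$. The following statements hold:
\begin{enumerate}\itemsep=0pt
\item[(1)] If the schema is acyclic, then there is a witness of size at most $dN$.
\item[(2)] For every schema, there is a witness of size at most $4dN\log_2(2m)$.
\end{enumerate}
\end{theorem}

\subsection{Finite Breadth is Always Necessary}

The lower bounds do not use the transportation property.

\begin{proposition}\label{prop:lower}
Let $\K$ be a positive commutative monoid.
\begin{enumerate}\itemsep=0pt
\item[(1)] If the breadth of $\K$ is at least $d$, then for every $n\geq1$ there are two consistent $\K$-relations of sizes $d$ and $n$ all of whose witnesses have size $dn$.
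\item[(2)] If the breadth of $\K$ is infinite and $T_1,\ldots,T_m$ are globally consistent finite ordinary relations, then there are globally consistent $\K$-relations with supports $T_1,\ldots,T_m$ such that the support of every witness is the join of $T_1,\ldots,T_m$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), let $x_1,\ldots,x_d$ be $n$-independent. The relation $W(i,j)=x_i$ on $[d]\times[n]$ has marginals $R(i)=nx_i$ and $S(j)=x_1+\cdots+x_d$. If a witness for $R$ and $S$ vanished at $(i,j)$, we would have
\[
x_i\sq S(j)\sq\sum_{l\neq i}R(l)=n\sum_{l\neq i}x_l,
\]
contrary to independence.

For (2), let $U$ be the join and let $(x_t:t\in U)$ be $m$-independent. Let $R_i(X_i)$ be the marginals of $t\mapsto x_t$; their supports are the $T_i$. Suppose that a witness $W$ vanishes at some $t\in U$. Every tuple in its support differs from $t$ on some $X_i$, so
\[
x_t\sq\sum_{s\in U}x_s=\sum_{s\in U}W(s)\sq\sum_{i=1}^m\ \sum_{r\neq t[X_i]}R_i(r)\sq m\sum_{s\neq t}x_s,
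\]
again contrary to independence.
\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} together characterize sparsity.

\begin{corollary}\label{cor:gap}
Let $\K$ be a positive commutative monoid with the transportation property. The following statements are equivalent:
\begin{enumerate}\itemsep=0pt
\item[(1)] $\K$ has finite breadth.
\item[(2)] There is a real number $c$ such that any two consistent $\K$-relations $R$ and $S$ have a witness of size at most $c(\size{R}+\size{S})$.
\item[(3)] There is an $n$ such that every balanced $n\times n$ instance over $\K$ has a solution with at least one zero entry.
\end{enumerate}
If these statements hold, then the least possible $c$ in (2) is the breadth of $\K$.
\end{corollary}

\begin{proof}
A schema with two members is acyclic, so Theorem~\ref{thm:main} gives (1) $\Longrightarrow$ (2) with $c$ equal to the breadth $d$. For (2) $\Longrightarrow$ (3), take $n>2c$. The implication (3) $\Longrightarrow$ (1) is Proposition~\ref{prop:lower}(2) for two unary relations on different attributes. Finally, Proposition~\ref{prop:lower}(1) gives $c\geq dn/(d+n)$ for all $n$, so $c\geq d$.
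\end{proof}

\subsection{Finite Breadth Alone is Not Sufficient}

The transportation property cannot be dropped from Theorem~\ref{thm:main}, even though the relations there are assumed to have a witness.

\begin{example}
Let $D$ be the semilattice with least element $\bot$, greatest element $\top$, and pairwise incomparable elements $1,2,\ldots$ in between. Let $A$ be the free abelian group on $e_1,e_2,\ldots$. Let $\K$ be the submonoid of $D\times A$ consisting of $(\bot,0)$, all $(i,ze_i)$ with $z\in\Z$, and all $(\top,g)$ with $g\in A$. This monoid is positive, and $(x,g)\sq(y,h)$ holds if and only if $x\leq y$ in $D$. Hence its breadth is two.

For $n\geq2$, the relation $W(i,j)=(i,e_i)$ on $[n]\times[n]$ has marginals $R(i)=(i,ne_i)$ and $S(j)=(\top,e_1+\cdots+e_n)$. In any witness for $R$ and $S$, the second coordinates in row $i$ are multiples of $e_i$. The column sums then force all $n^2$ entries to be non-zero.
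\end{example}

\section{The Structure of Monoids of Finite Breadth}\label{sec:algebra}

We call $\K$ \emph{saturated} if every countable set of first-order conditions on finitely many variables, with parameters in $K$, is satisfiable in $\K$ as soon as each of its finite subsets is. The ultrapower of a monoid by a non-principal ultrafilter on $\N$ is a saturated elementary extension of it \cite[Sections~4.1 and~6.1]{CK90}.

\emph{Throughout this section, $\K$ is a saturated positive commutative monoid with the transportation property and finite breadth $d$.} We fix $\kappa$ such that no sequence of length $d+1$ is $\kappa$-independent. Removing terms one at a time shows that every finite sum $x$ has a subsum $x'$ of at most $d$ terms with $x\propto x'$.

\subsection{Infinitesimals}

\begin{lemma}\label{lem:small}
The following statements hold:
\begin{enumerate}\itemsep=0pt
\item[(a)] If $x\ll y_1+\cdots+y_r$, then $x=x_1+\cdots+x_r$ with $x_i\ll y_i$.
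\item[(b)] If $x+c\sq y+c$, then $x\sq y+e$ for some $e\ll c$.
\item[(c)] If $x\ll y$, then $x\ll v\ll y$ for some $v$.
\item[(d)] If $x\ll y$ and $x'\ll y$, then $x+x'\ll y$.
\item[(e)] If $x\ll y$ and $y\propto z$, then $x\ll z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), it suffices to treat $r=2$. Apply Lemma~\ref{lem:basic}(c) with $q=2n$, and separate the terms of index at least $n$ from the others. This gives $x=x'+x''$ with $nx'\sq y_1$ and $nx''\sq y_2$. By saturation, one decomposition works for all $n$. Part (b) follows from Lemma~\ref{lem:basic}(d) by saturation. Part (c) also follows by saturation, because $v=nx$ satisfies $nx\sq v$ and $nv\sq y$.

For (d), we first show that $a\ll qb$ implies $a\ll db$. By (a), the element $a$ is a sum of elements $a_i\ll b$. It has a subsum $a'$ of at most $d$ terms with $a\propto a'$, and $a'\ll db$. Hence $a\ll db$.

Now fix $n$ and write $y=(n+d)x+r$. By (a), we have $x'=x_1+x_2$ with $x_1\ll(n+d)x$ and $x_2\ll r$. Then $x_1\ll dx$, and so
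\[
n(x+x')=nx+nx_1+nx_2\sq nx+dx+r=y.
\]
For (e), we have $x\ll qz$ for some $q$, and we apply (a) and then (d).
\end{proof}

The next lemma extracts a common part from two elements so that the remainders overlap only infinitesimally.

\begin{lemma}\label{lem:greedy}
For all $x,y\in K$ there are decompositions $x=c+x'$ and $y=c+y'$ such that every $e$ below both $x'$ and $y'$ satisfies $e\ll x$.
\end{lemma}

\begin{proof}
By saturation, it suffices to fix $n$ and obtain the first-order conclusion that every such $e$ satisfies $ne\sq x$. Suppose that no decompositions achieve this. Starting with $c=0$, we can then repeatedly move an offending $e$ from $x'$ and $y'$ into $c$. This produces an infinite sequence $e_1,e_2,\ldots$ whose partial sums are below $x$ and such that $ne_p\nsq x$ for all $p$.

Among any $d+1$ terms, one is below $\kappa$ times the sum of the others. By Ramsey's theorem, we may pass to an infinite subsequence in which this is always true of the $i$-th of the $d+1$ terms, for a fixed $i$. Given $q$, take $p>qd$. There are $q$ pairwise disjoint sets of $d$ indices, each of which has $i-1$ members less than $p$ and $d+1-i$ members greater than $p$. Adding the corresponding inequalities gives $qe_p\sq\kappa x$.

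Thus, for every $q$, some $e$ satisfies $qe\sq\kappa x$ and $ne\nsq x$. By saturation, some $e$ satisfies $e\ll\kappa x$ and $ne\nsq x$. This contradicts Lemma~\ref{lem:small}(e).
\end{proof}

\subsection{Values}

An \emph{ideal} is a submonoid that is closed downwards under $\sq$. For an ideal $P$, write $x\sq_Py$ if $x\sq y+p$ for some $p\in P$. This is a pre-order compatible with addition, and we write $\equiv_P$ for the associated equivalence.

A \emph{value of $x$} is an ideal that is maximal among the ideals not containing $x$. A \emph{value} is a value of some element. By Zorn's lemma, every ideal that omits $x$ is contained in a value of $x$. Moreover,
\begin{equation}\label{eq:arch}
\text{if $P$ is a value of $x$ and $y\notin P$, then $x\sq_P ny$ for some $n$,}
\end{equation}
because the elements $z$ with $z\sq_Pny$ for some $n$ form an ideal that properly contains $P$.

\begin{lemma}\label{lem:values}
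The following statements hold:
\begin{enumerate}\itemsep=0pt
\item[(a)] Finitely many elements outside a value $P$ have a common lower bound outside $P$.
\item[(b)] A set of values that are pairwise incomparable under inclusion has at most $d$ members. In particular, every element has at most $d$ values.
\item[(c)] If $y$ belongs to no value of $x$, then $x\propto y$.
\item[(d)] If $y\propto x$ and $y$ belongs to every value of $x$, then $y\ll x$.
\item[(e)] If $P\subsetneq Q$ are values and $u\notin Q$, then there is a $z\notin P$ with $z\ll u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $P$ be a value of $x$ and let $y_1,y_2\notin P$. By \eqref{eq:arch} and Lemma~\ref{lem:basic}(a), the element $x$ is a sum of an element of $P$ and of elements below $y_1$. One of the latter, say $z$, is outside $P$. Since $z\sq x\sq_Pny_2$ for some $n$, the same argument gives an element outside $P$ that is below $z$ and $y_2$. The general case follows by induction.

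(b) If $P_1,\ldots,P_r$ are pairwise incomparable, apply (a) to elements of the sets $P_j\setminus P_i$ to find $z_i\notin P_i$ lying in every $P_j$ with $j\neq i$. The sequence $z_1,\ldots,z_r$ is $k$-independent for all $k$.

(c) Otherwise the ideal $\{z:z\propto y\}$ extends to a value of $x$, and this value contains $y$.

(d) Fix $n$, and take $x=c+x'$ and $ny=c+y'$ as in Lemma~\ref{lem:greedy}. The element $c$ belongs to every value of $x$, so $x'$ belongs to none. By (c), we get $y'\propto x\propto x'$. Hence $y'$ is a finite sum of common lower bounds of $x'$ and $y'$, and Lemma~\ref{lem:small}(d) gives $y'\ll x$. Therefore $ny=c+y'\sq2x$. As $n$ was arbitrary, $y\ll2x$, and Lemma~\ref{lem:small}(e) applies.

(e) No value of $u$ is contained in $P$, since $Q$ would be a larger ideal omitting $u$. Choose an element outside $P$ in each of the finitely many values of $u$. By (a), some $z\notin P$ is below all these elements and below $u$. By (d), we have $z\ll u$.
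\end{proof}

\subsection{Division with Remainder}

Elements that share a value can be measured against a common unit, either exactly or to any prescribed precision.

\begin{lemma}\label{lem:division}
Let $(x_t:t\in J)$ be a finite non-empty family of elements that all have $P$ as a value. At least one of the following statements holds:
\begin{description}\itemsep=0pt
\item[Discrete case.] There are positive integers $n_t$ with the following property. For every $z\notin P$ and all $y_t\equiv_Px_t$, there is a $u\notin P$ below $z$ such that
\[
y_t=n_tu+p_t\quad\text{with }p_t\in P\qquad(t\in J).
\]
\item[Dense case.] There is a constant $C$ with the following property. For every integer $M\geq1$, every $z\notin P$, and all $y_t\equiv_Px_t$, there are a $u\notin P$ below $z$ and integers $n_t\geq M$ such that $\max_tn_t\leq C\min_tn_t$ and
\[
y_t=n_tu+r_t+p_t\quad\text{with }r_t\sq u\text{ and }p_t\in P\qquad(t\in J).
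\]
\end{description}
\end{lemma}

\begin{proof}
Let $E$ be the set of elements that have $P$ as a value. It is closed under $\equiv_P$ and under positive multiples, and every element below a member of $E$ lies in $E\cup P$. We will use the following observation.
\begin{quote}
$(*)$ If $u_0\in E$ and $n_tu_0\sq_Py_t$ for all $t$, where $n_t\geq1$, then there is a $u\sq u_0$ with $u\equiv_Pu_0$ and $y_t=n_tu+y_t'$ for suitable elements $y_t'$.
\end{quote}
Indeed, apply Lemma~\ref{lem:basic}(c) to $n_tu_0\sq y_t+p$ with $p\in P$. All terms of the resulting decomposition of $u_0$ lie in $P$ except the last one, and $n_t$ times the last one is below $y_t$. Replace $u_0$ by that term, and repeat for each $t$.

Suppose first that $e\ll x$ for some $x\in E$ and $e\notin P$. We claim that $a\sq_Pb$ for all $a,b\in E$. By \eqref{eq:arch}, we have $x\sq nb+p$ for some $n$ and some $p\in P$. By Lemma~\ref{lem:small}(a,e), we get $e=e_1+e_2$ with $e_1\ll b$ and $e_2\in P$. Thus $e_1\notin P$, and $a\sq_Pn'e_1\sq b$ for some $n'$, as claimed. Now choose $u_0\notin P$ below $z$ and $x$, and apply $(*)$ with all $n_t=M$. Since $y_t'\sq y_t\sq_Pu$, Lemma~\ref{lem:basic}(a) splits $y_t'$ as $r_t+p_t$. So the dense case holds with $C=1$.

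From now on, assume that $e\ll x\in E$ implies $e\in P$. This has two consequences. First, $\sq_P$ is total on $E$: if Lemma~\ref{lem:greedy} is applied to $x,y\in E$, then $x'\in P$ or $y'\in P$, by Lemma~\ref{lem:values}(a). Second,
\begin{equation}\label{eq:count}
\text{if $u\in E$ and $iu\sq_Pju$, then $i\leq j$.}
\end{equation}
Otherwise $u+ju\sq p+ju$ with $p\in P$, and Lemma~\ref{lem:small}(b,e) gives $u\sq p+e$ with $e\ll u$, so that $u\in P$.

For $u_0\in E$, let $n_t(u_0)$ be the largest $n$ with $nu_0\sq_Px_t$. It exists by \eqref{eq:arch} and \eqref{eq:count}. If these numbers are positive and we apply $(*)$ with $n_t=n_t(u_0)$, then $u\nsq_Py_t'$ by maximality. Since $y_t'\in E\cup P$, it follows that $y_t'\sq_Pu$.

If $E$ has a least element $a$ under $\sq_P$, choose $u_0\notin P$ below $a$ and $z$. Then $u_0\equiv_Pa$, so the numbers $n_t=n_t(a)\geq1$ do not depend on $z$ or on the $y_t$. Since $u$ is also least and $u\nsq_Py_t'$, we have $y_t'\in P$. This is the discrete case.

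Otherwise, for every $a\in E$ there is a $b\in E$ with $b\sq_Pa$ and $a\nsq_Pb$. By Lemma~\ref{lem:basic}(a), we can write $a=b'+a'$ with $b'\equiv_Pb$, and then $a'\notin P$. A common lower bound $a''\notin P$ of $b'$ and $a'$ satisfies $2a''\sq a$. Start with an $a\notin P$ below $z$ and all $y_t$, and iterate this step to get $u_0\in E$ with $Mu_0\sq a$. Then $n_t=n_t(u_0)\geq M$, and $y_t'\sq_Pu$ splits as $r_t+p_t$. Finally, let $C_0$ be such that $x_t\sq_PC_0x_{t'}$ for all $t,t'\in J$. Then $n_tu\sq_PC_0(n_{t'}+1)u$, so $n_t\leq2C_0n_{t'}$ by \eqref{eq:count}. This is the dense case.
\end{proof}

\section{Sparse Witnesses from Finite Breadth}\label{sec:upper}

Fix a globally consistent collection $R_1(X_1),\ldots,R_m(X_m)$ of total size $N\geq1$, and let $U$ be the join of the supports. We consider functions on $U$ with values in $\K$, in $\R$, or in another commutative monoid, and we write $w\sim w'$ if $w[X_i]=w'[X_i]$ for all $i$. The indicator vector of $S\subseteq U$ is $\one_S$, and $\one_t$ stands for $\one_{\{t\}}$. For $w\in\R^U$, let $\mu(w)\in\R^N$ be the list of all its marginals. Let $\Lambda(S)$ be the subgroup of $\Z^N$ generated by the vectors $\mu(\one_t)$ with $t\in S$.

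For a bag $w$ on $U$ and $u\in K$, we write $wu$ for the $\K$-relation $t\mapsto w(t)u$. Note that $w\sim w'$ implies $wu\sim w'u$.

\subsection{Decomposing a Witness}

\begin{definition}
A \emph{profile} is a sequence $\gamma_1,\ldots,\gamma_k$ of non-negative vectors in $\R^U$ in which each index, or \emph{level}, is declared to be \emph{discrete} or \emph{dense}. If $s$ is discrete, we require that $\gamma_s$ is integral and that $s+1$ is a dense level. We write $U_s$ for the union of the supports of $\gamma_1,\ldots,\gamma_s$.

Let $\eta>0$. A bag $w$ is \emph{$\eta$-close} to a discrete level $s$ if $w=\gamma_s$. It is \emph{$\eta$-close} to a dense level $s$ if it vanishes outside $U_s$ and $|w-\lambda\gamma_s|_\infty\leq\eta\lambda$ for some real $\lambda\geq1/\eta$.

An \emph{$\eta$-realization} of the profile is a $\K$-relation $Y_1+\cdots+Y_k$ for which there are \emph{units} $u_1,\ldots,u_k\in K$, with $u_{s+1}\ll u_s$ for $s<k$, such that each $Y_s$ is a finite sum
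\[
Y_s=\sum_\alpha w_{s\alpha}u_{s\alpha},\qquad\text{where}\quad\sum_\alpha u_{s\alpha}=u_s
\]
and every $w_{s\alpha}$ is a bag that is $\eta$-close to level $s$.
\end{definition}

In the next proposition, it is essential that the profiles are chosen before $\eta$.

\begin{proposition}\label{prop:decompose}
Let $\K$ be saturated, with the transportation property and finite breadth $d$. For every $\K$-relation $W$ on $U$ there is a list of at most $d$ profiles such that, for every $\eta>0$, the relation $W$ is a sum of one $\eta$-realization of each profile in the list.
\end{proposition}

\begin{proof}
Let $\mathcal V_t$ be the set of values of $W(t)$, let $\mathcal P=\bigcup_t\mathcal V_t$, and let $J_P=\{t:P\in\mathcal V_t\}$ for $P\in\mathcal P$. The members of each $\mathcal V_t$ are pairwise incomparable. By Lemma~\ref{lem:values}(b), the set $\mathcal P$ is finite and its antichains have at most $d$ members. By Dilworth's theorem~\cite{Dil50}, it can be partitioned into at most $d$ chains. Declare each $P$ to be discrete or dense, according to a case of Lemma~\ref{lem:division} that holds for $(W(t):t\in J_P)$.

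\medskip\noindent\emph{Step 1: choosing the units.}
Fix an integer $M\geq1$. We process the members of $\mathcal P$ one at a time, each after all those that properly contain it. We maintain residuals $y_t$, initially $y_t=W(t)$, and we choose an element $u_P\notin P$ for each $P$. When $P$ is reached, use Lemma~\ref{lem:values}(a,e) to choose $z\notin P$ such that
\begin{enumerate}\itemsep=0pt
\item[(i)] $z\in Q$ for every $Q\in\mathcal P$ with $Q\not\subseteq P$;
\item[(ii)] $z\ll u_Q$ for every $Q\in\mathcal P$ with $Q\supsetneq P$.
\end{enumerate}
We will have $u_P\sq z$, so $u_P$ inherits both properties.

Let $t\in J_P$. The part split off from $W(t)$ so far is a sum of elements below units $u_Q$ with $Q\in\mathcal V_t\setminus\{P\}$. These units lie in $P$, by (i) applied at $Q$. Hence $y_t\equiv_PW(t)$, and Lemma~\ref{lem:division} gives $u_P\notin P$ below $z$ with
\[
y_t=n_P(t)u_P+r_{Pt}+p_t,\qquad r_{Pt}\sq u_P,\quad p_t\in P\qquad(t\in J_P),
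\]
where $r_{Pt}=0$ if $P$ is discrete. We split off the first two terms and make $p_t$ the new residual.

The final residual $y_t$ is below $W(t)$ and belongs to every value of $W(t)$. Lemma~\ref{lem:values}(c,d) gives $y_t\ll W(t)\propto\sum_{P\in\mathcal V_t}u_P$. By Lemma~\ref{lem:small}(a,e), we can write $y_t=\sum_{P\in\mathcal V_t}e_{Pt}$ with $e_{Pt}\ll u_P$. Thus $W=\sum_PW_P$, where $W_P$ vanishes outside $J_P$ and
\begin{equation}\label{eq:WP}
W_P(t)=n_P(t)u_P+r_{Pt}+e_{Pt}\qquad(t\in J_P).
\end{equation}
We regard $n_P$ as a bag with support $J_P$.

\medskip\noindent\emph{Step 2: choosing the profiles.}
Carry out Step 1 for every $M$. If $P$ is discrete, then $n_P$ does not depend on $M$, and we put $\gamma_P=n_P$. If $P$ is dense, let $\lambda_P=|n_P|_\infty\geq M$. The entries of $n_P/\lambda_P$ on $J_P$ lie in a fixed interval $[1/C,1]$. Restrict $M$ to an infinite set along which, for every dense $P$, the vector $n_P/\lambda_P$ converges. Its limit $\gamma_P$ has support $J_P$.

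For each chain, list the vectors $\gamma_P$ from the largest $P$ to the smallest, and insert a dense level with the zero vector after each discrete level. This is a profile.

\medskip\noindent\emph{Step 3: checking the realizations.}
Given $\eta$, take $M$ large in the infinite set. We show that the sum of the $W_P$ along a chain is an $\eta$-realization of its profile.

If $P$ is dense, its level receives the unit $u_P$ and the relation $W_P$. By Lemma~\ref{lem:basic}(b), there is a decomposition $u_P=\sum_\alpha u_\alpha$ of which all $r_{Pt}$ and $e_{Pt}$ are subsums. By \eqref{eq:WP}, we get $W_P=\sum_\alpha w_\alpha u_\alpha$, where $w_\alpha$ has support $J_P$ and $|w_\alpha-n_P|_\infty\leq2$. For large $M$, these bags are $\eta$-close to the level, with $\lambda=\lambda_P$.

If $P$ is discrete, its level receives the unit $u_P$ and the relation $n_Pu_P$. Let $Q$ be the next member of the chain, and read $u_Q$ as $0$ if there is none. By (ii) and Lemma~\ref{lem:small}(c,d), there is a $v$ with
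\[
u_Q+\sum_{t\in J_P}e_{Pt}\ \ll\ v\ \ll\ u_P.
\]
The inserted level receives the unit $v$ and the relation $t\mapsto e_{Pt}$ on $J_P$. By Lemma~\ref{lem:basic}(b), this relation equals $\sum_\alpha w_\alpha v_\alpha$, where $v=\sum_\alpha v_\alpha$ and each $w_\alpha$ is a $0$-$1$ vector that vanishes outside $J_P$. These bags are $\eta$-close to the inserted level, with $\lambda=1/\eta$.

Consecutive units are related by $\ll$, by (ii) and the choice of the elements $v$.
\end{proof}

\subsection{Frames}

We now isolate a condition on real vectors that allows all sufficiently accurate realizations of a profile to be moved to a small set of tuples.

\begin{definition}
A \emph{frame} for a profile $\gamma_1,\ldots,\gamma_k$ consists of sets $\emptyset=S_0\subseteq S_1\subseteq\cdots\subseteq S_k\subseteq U$ and vectors $\beta_1,\ldots,\beta_k\in\R^U$ such that, for every level $s$:
\begin{enumerate}\itemsep=0pt
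\item[(F1)] $\beta_s\sim\gamma_s$, and $\beta_s$ vanishes outside $S_s$ and is positive on $S_s\setminus S_{s-1}$;
\item[(F2)] if $s$ is discrete, then $\beta_s$ is integral;
\item[(F3)] if $s$ is dense, then $\Lambda(U_s)\subseteq\Lambda(S_s)$.
\end{enumerate}
The \emph{size} of the frame is $|S_k|$.
\end{definition}

The vector $\beta_s$ may be negative on $S_{s-1}$. The earlier levels, whose units are much larger, will pay for these entries.

\begin{lemma}\label{lem:frame}
For every frame for a profile there is an $\eta>0$ such that every $\eta$-realization $Y$ of the profile satisfies $Y\sim Z$ for some $\K$-relation $Z$ that vanishes outside $S_k$.
\end{lemma}

\begin{proof}
We first choose $\eta$ so that, for every level $s$ and every bag $w$ that is $\eta$-close to it, there is an integer vector $w^*\sim w$ that vanishes outside $S_s$ and is positive on $S_s\setminus S_{s-1}$. For discrete $s$, take $w^*=\beta_s$.

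For dense $s$, condition (F3) gives a linear map $h:\R^{U_s}\to\R^{S_s}$ with an integer matrix such that $h(w)\sim w$ for all $w$. The vector $\beta_s-h(\gamma_s)$ lies in the kernel of $\mu$ on $\R^{S_s}$. This kernel is defined by integer equations, so each of its points is within a fixed distance of one of its integer points. Given $w$ and the associated $\lambda$, let $\zeta$ be such an integer point near $\lambda(\beta_s-h(\gamma_s))$, and put $w^*=h(w)+\zeta$. Then $w^*\sim w$ and
\[
|w^*-\lambda\beta_s|_\infty\leq C(\eta\lambda+1)\leq2C\eta\lambda,
\]
where $C$ does not depend on $w$, $\lambda$, or $\eta$. By (F1), the vector $w^*$ is positive on $S_s\setminus S_{s-1}$ once $\eta$ is small enough.

Now let $Y=Y_1+\cdots+Y_k$ be an $\eta$-realization. By induction on $s$, we construct $Z_s\sim Y_1+\cdots+Y_s$ that vanishes outside $S_s$ and satisfies $u_s\sq Z_s(t)$ for all $t\in S_s$. Start with $Z_0=0$. At level $s$, choose an integer $B\geq0$ such that all the vectors $B\one_{S_{s-1}}+w_{s\alpha}^*$ are at least $1$ on $S_s$. For $t\in S_{s-1}$ we have $Bu_s\sq u_{s-1}\sq Z_{s-1}(t)$. So we can write $Z_{s-1}=Z'+B\one_{S_{s-1}}u_s$, where $Z'$ vanishes outside $S_{s-1}$. Then
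\[
Z_{s-1}+Y_s=Z'+\sum_\alpha(B\one_{S_{s-1}}+w_{s\alpha})u_{s\alpha}\ \sim\ Z'+\sum_\alpha(B\one_{S_{s-1}}+w_{s\alpha}^*)u_{s\alpha},
\]
and the right-hand side is the required $Z_s$.
\end{proof}

It remains to find small frames. This task no longer involves the monoid $\K$.

\subsection{Acyclic Schemas}

Fix a profile with $k$ levels. We encode it as a single relation over an auxiliary monoid. Put $G_s=\Z$ if $s$ is discrete, and $G_s=\R\times\Z^U$ if $s$ is dense. The \emph{weight} of an element of $G_s$ is the element itself in the first case, and its real coordinate in the second. Let $G=G_1\times\cdots\times G_k$. Let $\LL$ consist of $0$ and of all elements of $G$ whose first non-zero component has positive weight. This is a positive commutative monoid.

\begin{lemma}\label{lem:L}
Every balanced $p\times q$ instance over $\LL$ has a solution with at most $p+q$ non-zero entries.
\end{lemma}

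\begin{proof}
We refer to rows and columns as \emph{lines}, and we may assume that all lines are non-zero. Let $s$ be the first level at which some line has a non-zero component. Let $H$ be the subgroup of elements of $G$ that vanish before level $s$, and let $\nu(g)$ be the weight of component $s$ of $g\in H$. Every $g\in H$ with $\nu(g)>0$ belongs to $\LL$. All lines lie in $H$ and have $\nu\geq0$. Some row and some column have $\nu>0$.

Send each row with $\nu=0$ entirely to a column with $\nu>0$, and supply each column with $\nu=0$ entirely from a row with $\nu>0$. Subtracting these entries in $G$ leaves the values of $\nu$ unchanged, and costs one entry for each line removed. So we may assume that $\nu>0$ on all lines.

Applying $\nu$ gives a balanced instance over the non-negative reals. Take a solution of minimal support. Its support is a forest in the bipartite graph of lines, since any cycle could be cancelled. If the components are $C_1,\ldots,C_\ell$, then the forest has $p+q-\ell$ edges. Recall that a balanced instance over an abelian group has exactly one solution supported in a given spanning tree, and that its entries are signed sums of lines; this follows by removing leaves. If $\ell=1$, the solution over $H$ on our tree has $\nu>0$ on every edge, and we are done.

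Assume that $\ell\geq2$. Let $\delta_j\in H$ be the sum of the rows of $C_j$ minus the sum of its columns. Then $\nu(\delta_j)=0$ and $\sum_j\delta_j=0$. For an element $\theta\in H$ to be chosen, place the entry
\[
\theta_j=\theta+\delta_1+\cdots+\delta_j
\]
in a cell joining a row of $C_j$ to a column of $C_{j+1}$, for each $j\in[\ell]$, where $C_{\ell+1}=C_1$. After these entries are subtracted, each component is balanced, and we solve it over $H$ on its tree. The result is a solution over $H$ with at most $p+q$ non-zero entries.

If $s$ is dense, let the only non-zero coordinate of $\theta$ be a small positive weight at level $s$. Then $\nu(\theta_j)>0$, and the values of $\nu$ on the forest change so little that they stay positive. If $s$ is discrete, then the $\delta_j$ vanish at all levels up to and including $s$. Let the only non-zero coordinate of $\theta$ be a large positive weight at level $s+1$. Then every $\theta_j$ belongs to $\LL$, and the values of $\nu$ on the forest do not change. In both cases all entries belong to $\LL$.
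\end{proof}

\begin{proposition}\label{prop:acyclic}
If the schema is acyclic, then every profile has a frame of size at most $N$.
\end{proposition}

\begin{proof}
Define $V:U\to G$ by
\[
V(t)_s=\begin{cases}
\gamma_s(t)&\text{if $s$ is discrete,}\\
(\gamma_s(t),\one_t)&\text{if $s$ is dense and $t\in U_s$,}\\
0&\text{if $s$ is dense and $t\notin U_s$.}
\end{cases}
\]
The first non-zero component of $V(t)$, if any, occurs at the first level with $\gamma_s(t)>0$. So $V$ is an $\LL$-relation. Its marginals $V_i=V[X_i]$ satisfy $\size{V_i}\leq\size{R_i}$.

Order the schema as in the running intersection property. We build a witness $T_i$ for $V_1,\ldots,V_i$, starting with $T_1=V_1$. The attributes shared by $T_{i-1}$ and $V_i$ lie in some $X_j$ with $j<i$, so both relations have the same marginal on them as $V$. Applying Lemma~\ref{lem:L} to each tuple of this marginal gives a witness $T_i$ for $T_{i-1}$ and $V_i$ with $\size{T_i}\leq\size{T_{i-1}}+\size{V_i}$. Thus $T=T_m$ satisfies $T\sim V$ and $\size{T}\leq N$. Its support lies in $U$, because $\LL$ is positive.

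Let $S_s$ be the set of $t$ such that one of the first $s$ components of $T(t)$ is non-zero, and let $\beta_s(t)$ be the weight of $T(t)_s$. Conditions (F1) and (F2) follow from $T\sim V$ and the definition of $\LL$. For (F3), let $s$ be dense and $t\in U_s$, and project $T\sim V$ to coordinate $t$ of the factor $\Z^U$ at level $s$. This gives an integer vector that vanishes outside $S_s$ and has the same marginals as $\one_t$.
\end{proof}

\subsection{Arbitrary Schemas}

For arbitrary schemas, we apply the subset-sum argument of Eisenbrand and Shmonin~\cite{ES06} one level at a time. A set $T\subseteq U$ is \emph{dissociated over} a subgroup $\Lambda$ of $\Z^N$ if no non-zero $\varepsilon\in\{-1,0,1\}^T$ satisfies $\mu(\varepsilon)\in\Lambda$.

\begin{proposition}\label{prop:general}
For every schema, every profile has a frame of size at most $4N\log_2(2m)$.
\end{proposition}

\begin{proof}
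Suppose that the frame has been built up to level $s-1$, and put $S=S_{s-1}$ and $\Lambda=\Lambda(S)$. Call a real vector \emph{reduced} if it is non-negative outside $S$ and its support outside $S$ is dissociated over $\Lambda$.

Every vector $g$ that is non-negative outside $S$ has the same marginals as a reduced vector, which can be taken integral if $g$ is. Indeed, suppose that $\mu(\varepsilon)=\mu(\zeta)$, where $\varepsilon\neq0$ is a $\{-1,0,1\}$-vector on the support of $g$ outside $S$, and $\zeta\in\Z^S$. Changing signs, we may assume that $\varepsilon$ has an entry $-1$. Add $\theta(\varepsilon-\zeta)$ to $g$, where $\theta$ is the least $g(t)$ with $\varepsilon(t)=-1$. This shrinks the support outside $S$, and we repeat.

If $s$ is discrete, let $\beta_s\sim\gamma_s$ be reduced and integral. Let $B_s$ be its support outside $S$, and put $A_s=\emptyset$.

If $s$ is dense, let $A_s$ be a maximal subset of $U_s\setminus S$ that is dissociated over $\Lambda$. Maximality gives $\Lambda(U_s)\subseteq\Lambda(S\cup A_s)$. The vector
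\[
g=\gamma_s+\sum_{j<s}(\gamma_j-\beta_j)
\]
satisfies $g\sim\gamma_s$, is non-negative outside $S$, and is positive on $U_s\setminus S$. For a small $\delta>0$, we can therefore find a reduced $g'\sim g-\delta\one_{A_s}$. Let $B_s$ be the support of $g'$ outside $S$, and put $\beta_s=g'+\delta\one_{A_s}$.

In both cases put $S_s=S\cup A_s\cup B_s$. Conditions (F1)--(F3) hold by construction.

The set $\bigcup_sA_s$ is dissociated over $\{0\}$: if a non-zero $\{-1,0,1\}$-vector on it had zero marginals, then its restriction to the last $A_s$ that meets its support would have marginals in $\Lambda(S_{s-1})$. The same holds for $\bigcup_sB_s$. So it suffices to show that every $T$ dissociated over $\{0\}$ has at most $2N\log_2(2m)$ members.

The $2^{|T|}$ subsets of $T$ have distinct marginals. These are non-negative integer vectors bounded coordinatewise by $\mu(\one_T)$, whose $N$ entries add up to $m|T|$. By the inequality of arithmetic and geometric means, $2^{|T|}\leq(1+m|T|/N)^N$. With $x=|T|/N$, this gives
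\[
2^x\leq1+mx\leq m(1+x)\leq2m\cdot2^{x/2},
\]
and hence $x\leq2\log_2(2m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $N=0$ is trivial. Positivity, the transportation property, and the value of the breadth are expressed by sets of first-order sentences. The existence of a witness supported in a given subset of the finite set $U$ is a first-order statement whose parameters are the annotations of the $R_i$. Passing to an ultrapower, we may therefore assume that $\K$ is saturated.

Apply Proposition~\ref{prop:decompose} to any witness $W$, obtaining at most $d$ profiles. Choose a frame for each of them, by Proposition~\ref{prop:acyclic} for part (1) and by Proposition~\ref{prop:general} for part (2). Let $\eta$ be small enough for Lemma~\ref{lem:frame} to apply to all these frames. Write $W$ as a sum of $\eta$-realizations, and replace each of them by a $\K$-relation with the same marginals that is supported in its frame. The sum of the new relations is a witness of the required size.
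\end{proof}

\section{The Logarithmic Factor on Cyclic Schemas}

For general integer programs, a logarithmic dependence of the support of optimal solutions on the column sums is known to be necessary~\cite{BBJMS23}. We show that it also occurs for witnesses of consistency, and that it multiplies with the breadth. The construction implements Lindstr\"om's M\"obius-function method for coin weighing~\cite{Lin71} by a Boolean circuit of linear size.

\begin{proposition}
There is an absolute constant $c>0$ with the following property. For every $d\geq1$ and infinitely many $m$, there are $m$ globally consistent $\N^d$-relations of total size $N\geq m$ all of whose witnesses have size at least $c\,dN\log_2(2m)$.
\end{proposition}

\begin{proof}
We begin with bags. Fix $r$, and let $\Omega$ be the set of pairs $(a,p)$ where $a\subseteq[r]$ and $p$ is a non-empty initial segment of $a$. Then $|\Omega|=r2^{r-1}$. For $b\subseteq[r]$, let $f_b(a,p)$ be $1$ if $b\cap a$ is a subset of $p$ of even cardinality, and $0$ otherwise. For $(a,p)\in\Omega$ and $a_0\subseteq[r]$, we have
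\begin{equation}\label{eq:mobius}
\sum_{b\subseteq a_0}(-1)^{|b|}f_b(a,p)=
\begin{cases}0&\text{if }a_0\not\subseteq a,\\ 2^{|p|-1}&\text{if }a_0=a.\end{cases}
\end{equation}
In the first case, toggling an element of $a_0\setminus a$ cancels the terms in pairs. In the second case, the sum counts the even subsets of $p$.

There is a Boolean circuit of fan-in at most two with $\Theta(2^r)$ gates that reads the $2r$ bits of $a$ and $p$ and has gates computing the test $(a,p)\in\Omega$, all the tests $a=a_0$, and all the functions $f_b$. The first test needs a number of gates polynomial in $r$, and the tests $a=a_0$ form a decoder. For each $b\neq\emptyset$, the truth value of $b\cap a\subseteq p$ and the parity of $|b\cap a|$ are obtained with $O(1)$ gates from the same two bits for $b\setminus\{\max b\}$.

Introduce an attribute for each input and each gate. For each gate, the schema has one member, consisting of the gate and its arguments. Let $W_0$ be the bag that contains the computation on each element of $\Omega$ once. Each of its marginals has size at most four.

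Let $W$ be any witness for these marginals. Every tuple in its support respects all gates and passes the membership test, so we may view $W$ as a bag on $\Omega$. At each gate, $W$ and $W_0$ have the same number of ones. Hence $\sum_pW(a,p)=|a|$ for each $a$, and $\sum_{a,p}(W(a,p)-1)f_b(a,p)=0$ for each $b$. We show that $W(a,p)=1$ by downward induction on $|a|$. By \eqref{eq:mobius} and the induction hypothesis for the proper supersets of $a$,
\[
\sum_pW(a,p)2^{|p|-1}=\sum_p2^{|p|-1}=2^{|a|}-1.
\]
This expresses $2^{|a|}-1$ as a sum of exactly $|a|$ powers of two. They are distinct, since otherwise repeated merging of equal powers would produce a binary expansion with fewer than $|a|$ ones. Thus $W=W_0$.

For $\N^d$, add an attribute with domain $[d]$, and add the set containing just this attribute to the schema. Consider the marginals of the relation that annotates $(t,l)$ with $W_0(t)$ times the $l$-th unit vector. In any witness, coordinate $l$ vanishes unless the new attribute equals $l$, and it projects to $W_0$. So every witness has size $dr2^{r-1}$. Since $m=\Theta(2^r)$ and $m\leq N\leq4m+d$, the bound follows for all $r$ with $2^r\geq d$.
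\end{proof}

\section{Concluding Remarks}

Among the monoids with the transportation property, finite breadth characterizes those with sparse witnesses, and the breadth is the optimal constant over the class of acyclic schemas. We close with three questions.

The proof of Theorem~\ref{thm:main} uses an ultrapower and gives no bound on the work needed to find a sparse witness. Can one be computed in polynomial time, given an oracle that solves systems of equations of bounded size over $\K$?

On arbitrary schemas, the logarithmic factor is needed for $\N$. By Carath\'eodory's theorem, it is not needed for the non-negative reals. Which monoids with the transportation property and finite breadth need it?

Finally, without the transportation property, the breadth no longer controls the size of witnesses. Is there a positive commutative monoid for which the worst-case size of a smallest witness for two consistent relations is superlinear and subquadratic?

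\end{document}
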